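\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\spnewtheorem*{soundness}{Soundness}{\itshape}{}

\title{A Direct Construction of Craig Interpolants for\\
Quantifier-Free Presburger Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Brillout, Kroening and Wahl stated that interpolants for
\emph{quantifier-free Presburger arithmetic} can be derived in time
low-degree polynomial in the size of a refutation. Their logic includes
divisibility predicates and quantifiers over finite ranges, which are left
unexpanded. We give a short proof of this result, in the same logic. For two
inconsistent conjunctions of equalities, inequalities and divisibility
constraints, one linear identity determines an interpolant in closed form.
The identity can be read off a refutation by the Omega test. It can also be
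found by one linear program, so for such conjunctions the time is polynomial
in the input alone. Boolean combinations are handled by McMillan's method.
\end{abstract}

\section{Introduction}

A \emph{Craig interpolant} separates two inconsistent formulas $A$ and $B$
using only the variables they share: it holds whenever $A$ does and fails
whenever $B$ holds~\cite{craig}. Model checkers use interpolants to
approximate sets of reachable states and to guess invariants;
see~\cite{ruemmer} for a survey.

For linear inequalities over the rationals, interpolation takes one step.
Some nonnegative combination of the inequalities is a numerical
contradiction, and the part contributed by $A$ is an
interpolant~\cite{pudlak,mcmillan}. Over the integers there may be no such
combination. For \emph{quantifier-free Presburger arithmetic} (QFP),
Brillout, Kroening and Wahl~\cite{bkw} therefore carry partial interpolants
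through every step of Pugh's Omega test~\cite{pugh}.

\paragraph{Contribution}
We show that one combination suffices over the integers too. It need not be
contradictory. It only has to cancel all variables and to involve an
inconsistent set of inequalities. The part $\ell$ contributed by $A$ is then
a term over the shared variables, and $B$ implies $\ell\le K$ for a constant
$K$. Where $\ell\le K$, each inequality of $A$ in the combination has slack
between $0$ and $K$. Guessing the slacks turns these inequalities into
equalities, from which the local variables are easily removed.

This gives the following theorem. As in~\cite{bkw}, a QFP formula may contain
\emph{bounded quantifiers} $\exists i\in\{0,\dots,c\}$, with the constant $c$
in binary, and its size is measured without expanding them. No polynomial
bound holds for the expanded formulas (Example~\ref{ex:size}).

\begin{theorem}\label{thm}
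Let $A$ and $B$ be inconsistent QFP formulas. A QFP interpolant for $(A,B)$
can be computed, with the following bounds.
\begin{enumerate}
\item[(a)] If $A$ and $B$ are conjunctions of equality, inequality and stride
(divisibility) constraints, the time is polynomial in their size. With $N$
constraints and variables in total, the computation consists of one linear
program with $O(N)$ unknowns and constraints, and $O(N^3)$ further arithmetic
operations.
\item[(b)] If an Omega test refutation of size $S$ is supplied for such
conjunctions, no linear program is needed, and $O(S^3)$ arithmetic operations
on numbers of $O(S^2)$ bits suffice.
\item[(c)] If $A$ and $B$ are in clause form, with equalities written as
pairs of inequalities, and a resolution refutation with theory lemmas over
their atoms is supplied, the time is polynomial in the size of the input and
the refutation. Here the interpolant is stored with shared subformulas.
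\end{enumerate}
\end{theorem}

Completeness, together with (b) and (c), is the main claim of~\cite{bkw}.
Part (a) removes the dependence on the refutation. The construction rests on
two short lemmas, which use only Gaussian elimination and Farkas' lemma.

\paragraph{Related work}
Jain, Clarke and Grumberg~\cite{jcg} interpolate systems of equalities and
systems of congruences in polynomial time. Methods for all of QFP include an
interpolating sequent calculus~\cite{bkrw}, a combination of equation solving
with branch and bound~\cite{klr}, and a method for SMT proofs with mixed
literals~\cite{chn}. The idea of enumerating the small values of a term,
projecting the resulting equalities, and covering the large values by one
inequality appears in the splinter rule of~\cite{bkw} and the strengthening
rule of~\cite{bkrw}. Those rules apply it at individual proof steps. We apply
it once, to the whole system.

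The simplest earlier argument we know is that of Griggio, Le and
Sebastiani~\cite{gls}, which is close to Pudl\'ak's~\cite{pudlak}. It adds
the ceiling function to the language and annotates a cutting-plane
refutation. It thus relies on the completeness of cutting planes, and its
size bound depends on the refutation. Our proof of (a) needs no calculus, no
completeness theorem for one, no partial interpolants and no extension of
QFP. On the other hand, interpolants with ceilings can be evaluated at a
point in time polynomial in their size, which we do not claim for ours.

Rybalchenko and Sofronie-Stokkermans~\cite{rs} use linear programming in
place of a proof to interpolate over the rationals. Haase et
al.~\cite{haase} replace an existential block by bounded quantifiers in
polynomial time, but their atoms contain products of variables and are not
QFP atoms. Neither of our lemmas is new in substance. Lemma~\ref{lem:eq} is
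standard linear algebra. Lemma~\ref{lem:bal} is a form of Bromberger's
double-bounded reduction~\cite{bromberger}, proved here through a theorem of
Tucker~\cite{tucker}. What we add is the rule of Section~\ref{sec:rule},
which turns them into an interpolant.

\paragraph{Outline}
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:eq} projects
systems of equalities, and Section~\ref{sec:in} finds the combination of
inequalities. Section~\ref{sec:all} builds the interpolant and proves the
time bounds.

\section{Preliminaries}\label{sec:pre}

\subsection{Craig Interpolants}

All variables in formulas range over $\Z$. Let $\V(\phi)$ be the set of free
variables of $\phi$. For a pair $(A,B)$, the variables in
$\G=\V(A)\cap\V(B)$ are \emph{global}, and the others are \emph{local} to $A$
or to $B$. The pair is \emph{inconsistent} if $A\wedge B$ has no model.

\begin{definition}\label{def:int}
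An \emph{interpolant} for $(A,B)$ is a formula $I$ such that
(1)~$A\models I$, (2)~$B\models\neg I$, and (3)~$\V(I)\subseteq\G$.
\end{definition}

\subsection{Quantifier-Free Presburger Arithmetic}

A \emph{term} is an affine expression with integer coefficients, with like
summands collected. The atoms, or \emph{constraints}, are equalities $t=0$,
inequalities $t\ge0$, and \emph{strides} $d\mid t$ with a constant $d\ge2$.
We read $1\mid t$ as $\top$. QFP formulas are built from atoms by Boolean
connectives and bounded quantifiers. A bounded quantifier abbreviates a
finite disjunction, which is $\bot$ if the range is empty. Relations between
vectors are meant componentwise.

\subsection{Reduction to Inequalities}\label{sec:norm}

In a conjunction, we replace $d\mid t$ by $t-d\sigma=0$, and its negation by
$1\le t-d\sigma\le d-1$, using a fresh local variable $\sigma$ each time. We
replace $\neg(t\ge0)$ by $-t-1\ge0$, and every equality by two inequalities.
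These steps change neither $\G$ nor the projections of $A$ and $B$ onto $\G$,
so they preserve inconsistency and the set of interpolants. The size grows
by a constant factor.

\section{Equality and Stride Constraints}\label{sec:eq}

We first express the solvability of a system of equalities in QFP. This is
where strides enter the interpolant.

Let $M\in\Z^{k\times n}$. There are an integer matrix $H$ and an integer
$d\ge1$ with
\[
MHM=dM .
\]
For $M=0$ take $H=0$ and $d=1$. Otherwise, use Gaussian elimination to find a
nonsingular submatrix $P$ whose order is the rank of $M$. Up to the order of
rows and columns, $M$ has the shape below, and we take
\[
M=\begin{pmatrix}P&Q\\ R&\;RP^{-1}Q\end{pmatrix},\qquad
d=|\det P|,\qquad
H=\begin{pmatrix}dP^{-1}&0\\0&0\end{pmatrix}.
\]

\begin{lemma}\label{lem:eq}
For $v\in\Z^k$, the system $Mx=v$ has an integer solution if and only if $v$
satisfies the QFP formula
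\[
E_M(v)\;:=\;(MHv=dv)\;\wedge\;
\exists r\in\{0,\dots,d-1\}^n.\; d\mid H(v-Mr).
\]
\end{lemma}

\begin{proof}
If $v=Mx$, then $MHv=dv$, and for $r=x\bmod d$ the vector $H(v-Mr)=HM(x-r)$
is divisible by $d$. Conversely, if $E_M(v)$ holds with witness $r$, then
$x=r+H(v-Mr)/d$ is integral and $Mx=Mr+(dv-dMr)/d=v$. \qed
\end{proof}

\begin{example}\label{ex:eq}
For $M=(3,-3)^{T}$ we get $d=3$ and $H=(1,0)$. The formula $E_M(v)$
simplifies to $v_1+v_2=0\wedge 3\mid v_1$. \qed
\end{example}

\section{Inequality Constraints}\label{sec:in}

The following notion takes the place of a contradictory combination.

\begin{definition}\label{def:bal}
A \emph{balance} for the system $t_1\ge0,\dots,t_m\ge0$ is a vector $\lambda$
of nonnegative integer weights such that
\begin{description}
\item[\textit{(1)}] $\sum_i\lambda_it_i$ is a constant $K$, of any sign, and
\item[\textit{(2)}] the inequalities of positive weight have no common
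integer solution.
\end{description}
\end{definition}

We use Farkas' lemma in this form~\cite[Chap.~7]{schrijver}: for a rational
matrix $F$ and a rational row vector $b$, either $b$ is a nonnegative
rational combination of the rows of $F$, or some rational $w$ has $Fw\ge0$
and $bw<0$.

\begin{lemma}\label{lem:bal}
Every system of inequalities without an integer solution has a balance, which
can be obtained from one linear program.
\end{lemma}

\begin{proof}
Let $F$ be the matrix whose row $F_i$ lists the coefficients of the variables
in $t_i$. Consider the linear program
\begin{equation}\label{lp}
\lambda\ge0,\qquad \lambda^{T}F=0,\qquad Fw\ge0,\qquad \lambda+Fw\ge1
\end{equation}
in the rational unknowns $\lambda$ and $w$. It is always
feasible~\cite{tucker}. To see this, apply Farkas' lemma to $b=-F_i$. In the
first case there is $\lambda\ge0$ with $\lambda^TF=0$ and $\lambda_i\ge1$,
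and we put $w=0$. In the second there is, after scaling, $w$ with $Fw\ge0$
and $F_iw\ge1$, and we put $\lambda=0$. The sum of these $m$ pairs
solves~\eqref{lp}.

Take any solution of~\eqref{lp} and clear denominators. Condition~1 holds
because $\lambda^TF=0$. Suppose an integer point $a$ satisfies all
inequalities of positive weight. Adding $w$ to a point decreases no $t_i$,
and it increases every $t_i$ of weight zero by at least $1$. For a large
integer $j$, the point $a+jw$ therefore solves the whole system, a
contradiction. This proves condition~2. \qed
\end{proof}

\begin{example}\label{ex:bal}
Let $t_1=3x-y-1$, $t_2=-3x-y+2$, $t_3=y$ and $t_4=z-y$. The system $t_i\ge0$
has the rational solution $(x,y,z)=(\frac12,0,0)$, so no nonnegative
combination is contradictory. The vector $(1,1,2,0)$ is a balance with $K=1$:
over the integers, the first three inequalities force $y=0$ and then
$1\le3x\le2$. \qed
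\end{example}

\section{Putting the Parts Together}\label{sec:all}

\subsection{Interpolation for Conjunctions}\label{sec:rule}

By Section~\ref{sec:norm}, we may assume that $A$ and $B$ are inconsistent
conjunctions of inequalities. Take a balance $\lambda$ for $A\wedge B$, with
constant $K$. Write the $k$ inequalities of $A$ that have positive weight as
$Mx+g\ge0$, where $x$ lists the variables local to $A$ and $g$ is a vector of
terms over $\G$. Let
\begin{equation}\label{ell}
\ell\;:=\;\sum_{i\in A}\lambda_it_i\;=\;K-\sum_{i\in B}\lambda_it_i ,
\end{equation}
where the sums run over the inequalities of $A$ and of $B$. One rule gives
the interpolant, shown in brackets:
\[
\textsc{Balance}\;\;
\frac{\lambda\text{ is a balance for }A\wedge B}
{(A,B)\vdash\bot\quad
\bigl[\;\ell\ge K+1\;\vee\;\exists s\in\{0,\dots,K\}^k.\;E_M(s-g)\;\bigr]}
\]

\begin{soundness}[of \textsc{Balance}]
We check the conditions of Definition~\ref{def:int}.

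(1) Take a model of $A$ in which $\ell\le K$, and put $s=Mx+g$. The entries
of $s$ are nonnegative, and $\ell$ is their sum with weights at least $1$.
Hence $s\in\{0,\dots,K\}^k$. Since $s-g=Mx$, Lemma~\ref{lem:eq} gives
$E_M(s-g)$.

(2) Take a model of $B$. The first disjunct is false, since $\ell\le K$
by~\eqref{ell}. If the second were true, Lemma~\ref{lem:eq} would give an
integer vector $x$ with $Mx+g=s\ge0$. The variables $x$ do not occur in $B$,
so all inequalities of positive weight would have a common integer solution.
This contradicts Definition~\ref{def:bal}.

(3) The two expressions in~\eqref{ell} show that every variable of $\ell$
occurs in both $A$ and $B$. The terms in $g$ contain only global variables by
definition. \qed
\end{soundness}

\begin{example}
In Example~\ref{ex:bal}, let $A$ consist of the first two inequalities and
$B$ of the last two. Apart from $t_4$ and the names of the variables, this is
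Example~3 of~\cite{bkw}. Here $\ell=1-2y$, and with Example~\ref{ex:eq} the
rule yields
\[
1-2y\ge2\;\vee\;\exists s_1,s_2\in\{0,1\}.\;
\bigl(s_1+s_2+2y-1=0\;\wedge\;3\mid s_1+y+1\bigr).
\]
The equality forces $y=0$, and then the stride fails. The interpolant is thus
equivalent to $y\le-1$. \qed
\end{example}

\subsection{Boolean Combinations}\label{sec:bool}

Like~\cite{bkw}, we pass to arbitrary formulas by McMillan's
method~\cite{mcmillan}, which we recall with its proof. Expand any bounded
quantifiers in the input, write equalities as pairs of inequalities, and
bring $A$ and $B$ into clause form. A \emph{theory lemma} is a clause over
their atoms that is valid over $\Z$. Every truth assignment to the atoms that
satisfies all clauses of $A$ and $B$ is impossible over $\Z$, so its negation
is a theory lemma. Hence a resolution refutation from $A$, $B$ and theory
lemmas exists and can be computed.

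For a clause $C$ in such a refutation, let $C_B$ be the subclause whose atoms
occur in $B$, and let $C_A$ be the rest. Define $I_C$ as follows.
\begin{itemize}
\item For a clause of $A$, take $C_B$. For a clause of $B$, take $\top$.
\item For a theory lemma, apply Section~\ref{sec:rule} to
$(\neg C_A,\neg C_B)$.
\item For a resolvent of $D$ and $D'$, take $I_D\wedge I_{D'}$ if the pivot
occurs in $B$, and $I_D\vee I_{D'}$ otherwise.
\end{itemize}

\begin{soundness}
All free variables of $I_C$ are global. We claim that
$A\wedge\neg C_A\models I_C$ and $B\wedge\neg C_B\models\neg I_C$. This is
immediate at the leaves. If the pivot occurs in $B$, then $\neg C_A$ implies
both $\neg D_A$ and $\neg D'_A$, while $\neg C_B$ implies
$\neg D_B\vee\neg D'_B$. The claim follows for $I_D\wedge I_{D'}$. The other
case is symmetric. At the empty clause, $I_C$ is an interpolant. \qed
\end{soundness}

This proves the first assertion of Theorem~\ref{thm}.

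\subsection{Time Complexity}

\subsubsection*{Parts (a) and (c)}
A solution of a feasible rational system of linear inequalities, such
as~\eqref{lp}, can be found in polynomial time~\cite[Chap.~13]{schrijver}. In
particular, $\lambda$ and $K$ have polynomial length. What remains is
Gaussian elimination and a constant number of matrix products, which take
$O(N^3)$ arithmetic operations. The entries arising in the elimination are,
up to sign, quotients of minors of $M$, so their length is linear in the size
of the input~\cite[Chap.~3]{schrijver}. This proves (a). The interpolant has
$O(N)$ atoms and bounded quantifiers.

Section~\ref{sec:bool} uses (a) once per theory lemma and adds one connective
per resolution step. This proves (c).

\subsubsection*{Part (b)}
Applying (a) to the constraints used in a refutation already gives time
polynomial in its size, whatever the proof system. To obtain the cubic bound,
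we read a balance off the refutation. Consider refutations that end in
inequalities $c\ge0$ with a constant $c<0$ and use three kinds of step:
\begin{enumerate}
\item[(i)] form a nonnegative rational combination of two inequalities;
\item[(ii)] change the constant of an inequality in a way that is sound over
$\Z$;
\item[(iii)] split into the cases $u\ge0$ and $-u-1\ge0$ for a term $u$, and
refute each.
\end{enumerate}
Derived inequalities may be reused, and the splits form a tree. The size $S$
is the binary length of the refutation, including its hypotheses and
multipliers.

The steps of the Omega test are of these kinds. Fourier--Motzkin projection,
normalization and substitution by an equality are instances of~(i), and
tightening is an instance of~(ii). An equality that fails the gcd test is
refuted by tightening its two halves and adding them. The splinters
$t=0,\dots,t=j$ of an inequality $t\ge0$, with the remaining case $t\ge j+1$,
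form a chain of $j+1$ splits. Finally, to obtain a unit coefficient in an
equality $e=0$, the test writes $e=\mu e'+e''$, for an integer $\mu$ and
terms $e',e''$, and introduces $e''-\mu\sigma=0$ with a new $\sigma$. If we
read $\sigma$ as an abbreviation for $-e'$, this is the equality $e=0$ again.
The abbreviations need never be expanded, since the computation below uses
only the multipliers.

To each derived inequality $t\ge0$ we assign nonnegative rational weights on
the hypotheses in scope. The invariant is that their weighted sum differs
from $t$ by a constant, and that those of positive weight imply $t\ge0$. A
hypothesis gets a unit vector, step~(i) combines the weight vectors, and
step~(ii) keeps the vector. At a contradiction, clearing denominators gives a
balance.

At a split, the two cases give balances $(\lambda,\kappa)$ and
$(\lambda',\kappa')$, where $\kappa$ and $\kappa'$ are the weights of $u\ge0$
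and $-u-1\ge0$. If $\kappa=0$, then $\lambda$ is a balance for the system
before the split, and likewise $\lambda'$ if $\kappa'=0$. Otherwise
$\kappa'\lambda+\kappa\lambda'$ is one: the term $u$ cancels, and the
hypotheses of positive weight exclude both cases.

Each step costs $O(S)$ operations, so the total is $O(S^2)$. At a
contradiction, a weight is a sum of at most $2^S$ products, in each of which
a multiplier of the refutation is used at most once. With the product of all
denominators as common denominator, it has $O(S)$ bits. The length after a
split is at most one more than the sum of the lengths in its two cases, so
all weights have $O(S^2)$ bits. After unused constraints are discarded, we
have $N=O(S)$, and \textsc{Balance} costs $O(S^3)$ operations. This proves
(b) and completes the proof of Theorem~\ref{thm}. \qed

\medskip
The last example shows why sizes must be measured with bounded quantifiers
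unexpanded. Pairs of this kind are known from~\cite{bkrw,klr}.

\begin{example}\label{ex:size}
For a prime $p=2h+1$, let
\[
A\equiv(0\le y-px\le h),\qquad B\equiv(h+1\le y-pz\le 2h).
\]
Eliminating $y$ gives $1\le p(x-z)\le p-1$, and tightening leads to a
refutation of size $O(\log p)$. Every interpolant defines the set of $y$ with
$y\bmod p\le h$.

Suppose an interpolant has no bounded quantifiers and fewer than $h$ atoms.
Each of its satisfiable strides defines a residue class. Let $q$ be the
product of those moduli of these classes that are prime to $p$. Each
remaining stride can hold for at most one residue modulo $p$, so the
remaining strides all miss some residues $\rho\le h<\rho'$. Choose large
multiples of $q$ with residues $\rho$ and $\rho'$ modulo $p$. All atoms agree
on these two numbers, but the interpolant must separate them. Hence at least
$h$ atoms are needed.

The refutation uses neither equalities nor splinters. In that situation the
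rules \textsc{Proj} and \textsc{Comb}, as printed in~\cite{bkw}, return at
most one inequality, which cannot be an interpolant here. Our proof does not
use those rules. \qed
\end{example}

\section{Conclusion}

An interpolant for two inconsistent conjunctions of equalities, inequalities
and strides can be written down from one linear identity. The identity bounds
the slacks of $A$ by a shared term, and Gaussian elimination removes the
local variables once the slacks are fixed. This yields the result stated by
Brillout, Kroening and Wahl, and for such conjunctions a running time
polynomial in the input alone.

The bounds concern the construction of the interpolant. The construction
takes inconsistency as given and does not decide it, and expanding the
bounded quantifiers can take exponential time. We have not studied how these
interpolants perform in a model checker.

\end{document}
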